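# A short proof of the independent set facets of the graph coloring polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Méndez-Díaz and Zabala gave three conditions under which the Independent Set inequality defines a facet of the polytope of their color order model. Their result concerns a graph $G$ without isolated or universal vertices and a nonempty induced subgraph whose stability number is smaller than that of $G$. We give a short, self-contained proof. It compares only colorings that use equally many colors, computes no coefficient of a color-usage variable, and does not need the dimension of the polytope. In the same setting we show that the three conditions are also necessary. The method gives brief proofs of their dimension formula and their Block Color facets as well.

*Keywords:* Graph coloring; Integer programming; Facets of polyhedra

## 1. Introduction

The graph coloring problem asks for a partition of the vertices of a graph into as few independent sets as possible. Its classical integer programming model has a variable for each pair of a vertex and a color, and the associated polytope was studied in [1]. To reduce the symmetry of this model, Méndez-Díaz and Zabala [4,5] required the colors in use to be $1,\dots,k$ for some $k$. They based their algorithms on the resulting polytope $\mathscr{CP}$.

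The main polyhedral theorem of [5] is its Proposition 5, which gives sufficient conditions for the *Independent Set* inequality to define a facet of $\mathscr{CP}$. The results of that paper on Clique, Hole, Antihole and Path inequalities are derived from it. Its proof, the only one known to us, has two stages. First, a minimal equation system is found by listing $n^2-\chi(G)$ colorings and checking their affine independence. Then six families of relations are established among the coefficients of an arbitrary equation of the face. The later work [3] on equitable colorings reuses that list and adapts the facet proof for cliques.

In this paper we prove the theorem under the same hypotheses, with no need for the first stage. We work modulo functions of the number of colors, which removes all color-usage variables from the argument. One exchange of two colors then shows that, outside a single column, the remaining coefficients do not depend on the vertex. What is left is to compare class sizes in colorings with $n-1$ colors and with $n-a$ colors, where $a$ is the stability number of the subgraph. We also prove the converse, which is not stated in [5].

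The tools are elementary and have precedents. Determining all equations of a face is the standard indirect method [6], and color exchanges are used in [3,5]. The unrestricted case of our Proposition 1 is the classical description of assignment problems with constant objective. Treating each number of colors separately amounts to viewing $\mathscr{CP}$ as a Cayley polytope [2], and Proposition 3 is a form of the known facet criterion for such polytopes; compare [7, Proposition 3.1]. We prove both propositions here.

Section 2 recalls the model. Section 3 contains the proofs, and Section 4 the conclusions. The main theorem is Proposition 4, and it depends only on Propositions 1 and 3. Of polyhedral theory we use only the basic properties of faces [6].

We end the introduction with notation. Let $G=(V,E)$ have $n$ vertices, chromatic number $\chi$ and stability number $\alpha(G)$. The subgraph induced by $U\subseteq V$ is $G[U]$. A *$k$-coloring* is a map $c$ from $V$ onto $\{1,\dots,k\}$ whose *classes* $C_j=c^{-1}(j)$ are independent sets. Since classes can be split, a graph has a $k$-coloring for every $k$ between its chromatic number and its number of vertices.

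As in [5], we assume throughout that **$G$ has no isolated vertex and no universal vertex**. Consequently $V\setminus\{u\}$ is never a clique, since otherwise a neighbor of $u$ would be universal. In particular, $n\ge3$ and $2\le\chi<n$.

## 2. Integer programming formulation

The *color order model* of [5] has binary variables $x_{vj}$ and $w_j$, for $v\in V$ and $1\le j\le n$. It minimizes $\sum_j w_j$ subject to

$$
\begin{aligned}
&\textstyle\sum_{j=1}^n x_{vj}=1 &&\forall v\in V,\\
&x_{uj}+x_{vj}\le w_j &&\forall \{u,v\}\in E,\ 1\le j\le n,\\
&\textstyle w_j\le\sum_{v\in V}x_{vj} &&\forall\, 1\le j\le n,\\
&w_j\ge w_{j+1} &&\forall\, 1\le j\le n-1.
\end{aligned}
$$

Its feasible solutions are exactly the $k$-colorings $c$ with $\chi\le k\le n$, where $x_{vj}=1$ iff $c(v)=j$, and $w_j=1$ iff $j\le k$. We identify a coloring with its vector $(x,w)$. The convex hull of these vectors is $\mathscr{CP}$.

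## 3. The coloring polytope

On a $k$-coloring $c$, an affine function $f=\sum_{v,j}\lambda_{vj}x_{vj}+\sum_j\mu_jw_j+\mu_0$ takes the value

$$
f(c)=\sum_{v\in V}\lambda_{v,c(v)}+g(k),\qquad g(k)=\mu_0+\mu_1+\dots+\mu_k.
$$

We call $f$ and $f'$ *equivalent*, and write $f\equiv f'$, if $f(c)-f'(c)$ depends only on the number of colors of $c$. Thus $w_j\equiv0$ for all $j$.

Adding a constant to a row of the matrix $\lambda$ gives an equivalent function, because each vertex has exactly one color. The same holds for adding a constant to column $n$, because color $n$ occurs once if $k=n$ and does not occur otherwise.

### 3.1. Basic properties

The $n$-colorings are just the bijections from vertices to colors. We begin with a fact about bijections.

**Proposition 1.** *Let $\lambda$ be an $n\times n$ matrix with $n\ge3$, let $q$ be a column, and let $U$ be a set of at least two rows. Suppose that $\sum_v\lambda_{v,c(v)}$ is the same for all bijections $c$ from rows to columns with $c^{-1}(q)\in U$. Then, after a suitable constant is added to each row, there are numbers $s_j$ such that*

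$$
\lambda_{vj}=s_j\quad\text{whenever } j\ne q \text{ or } v\in U. \tag{1}
$$

**Proof.** Choose a column $m\ne q$ and add constants to the rows to make it zero. Suppose an allowed bijection sends $v$ to $j$ and $z$ to $m$, and is still allowed when these two images are exchanged. Then $\lambda_{vj}=\lambda_{zj}$.

For $j=q$, this applies to any two rows $v,z\in U$. For $j\ne q,m$, fix a row $z$ with $|U\setminus\{z\}|\ge2$. Then it applies to every $v\ne z$, because a row of $U\setminus\{v,z\}$ can be sent to $q$. □

As a first use we recover [5, Proposition 1]. Nothing later depends on it.

**Proposition 2.** *The polytope $\mathscr{CP}$ has dimension $n^2-\chi-1$, with minimal equation system*

$$
\sum_{j=1}^n x_{vj}=1\ \ (v\in V),\qquad w_j=1\ \ (1\le j\le\chi),\qquad \sum_{v\in V}x_{vn}=w_n.
$$

**Proof.** These $n+\chi+1$ equations in $n^2+n$ variables are valid. They are independent, since each contains a variable absent from the others. Let $f$ vanish on all colorings. We reduce $f$ to zero by subtracting multiples of the equations.

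By Proposition 1 with $U=V$, we may assume $\lambda_{vj}=s_j$ for all $v,j$. For each $j<n$, give color $j$ to two nonadjacent vertices and complete this to an $(n-1)$-coloring. The value of $f$ there is $(s_1+\dots+s_{n-1})+s_j+g(n-1)$, so $s_1=\dots=s_{n-1}$.

Use the first group of equations to make this common value zero, the last equation to make $s_n=0$, and the second group to make $\mu_1=\dots=\mu_\chi=0$. Now $g(k)=0$ for $k=\chi,\dots,n$, so the remaining $\mu_j$ vanish too. □

Given a valid inequality $\sigma\ge0$, we call a coloring $c$ *tight* if $\sigma(c)=0$.

**Proposition 3.** *Let $\sigma\ge0$ be valid for $\mathscr{CP}$, and suppose that some coloring is not tight. The inequality defines a facet if*

- (A) *there is a tight $k$-coloring for each $k=\chi,\dots,n$, and*
- (B) *every affine function that vanishes on the tight colorings is equivalent to a multiple of $\sigma$.*

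**Proof.** The face is proper, so it lies in a facet, defined by $f\ge0$ say. By (B), some difference $f-\theta\sigma$ depends only on the number of colors. By (A), this difference is zero on all colorings. As $f$ does not vanish on all of $\mathscr{CP}$, we have $\theta\ne0$. Hence $f$ and $\sigma$ define the same face. □

### 3.2. Independent set inequalities

Let $U\subseteq V$ be nonempty, let $a=\alpha(G[U])$, and fix a color $q\le n-a$. (In [5], $U$ and $q$ are called $V'$ and $j_0$.) Put

$$
t=n-a+1,\qquad L=\{1,\dots,n-a\}\setminus\{q\}.
$$

The *Independent Set* inequality is

$$
\sum_{v\in U}x_{vq}+\sum_{j=t}^{n}\sum_{v\in V}x_{vj}\le a\,w_q+w_t. \tag{2}
$$

Write $\ell$ for its left-hand side and $\sigma=aw_q+w_t-\ell$ for its slack. On a $k$-coloring,

$$
\sigma=\begin{cases}
0 & \text{if } k<q,\\
a-|C_q\cap U| & \text{if } q\le k<t,\\
|C_q\setminus U|+\sum_{j\in L}(|C_j|-1) & \text{if } k\ge t.
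\end{cases} \tag{3}
$$

The last line follows from $\ell=n-|C_q\setminus U|-\sum_{j\in L}|C_j|$ and $a+1=n-|L|$. All three expressions are nonnegative, so (2) is valid. We can now prove the main theorem, [5, Proposition 5].

**Proposition 4.** *Let $\emptyset\ne U\subseteq V$, $a=\alpha(G[U])<\alpha(G)$ and $1\le q\le n-a$. Suppose that*

- (i) *for each $v\in V\setminus U$, the graph $G[U\cup\{v\}]$ has an independent set of size $a+1$;*
- (ii) *$G[U]$ has an independent set $I$ of size $a$ such that $V\setminus I$ is not a clique;*
- (iii) *some $\chi$-coloring is tight.*

*Then (2) defines a facet of $\mathscr{CP}$.*

**Proof.** Fix $I$ as in (ii), and a pair $P\subseteq V\setminus I$ of nonadjacent vertices. We have $|U|\ge2$, since otherwise (i) would make the only vertex of $U$ isolated. Also $U\ne V$, and an $n$-coloring that gives color $q$ to a vertex outside $U$ is not tight. We check (A) and (B), always reading tightness from (3).

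(A) The case $k=\chi$ is (iii), and for $k<q$ every $k$-coloring is tight. For any other $k$, let $C_q$ be a subset of $I$ of size $\min\{a,n-k+1\}$. Color the other vertices with exactly the other $k-1$ colors, which is possible because $\chi\le k-1\le n-|C_q|$. If $k<t$, then $C_q=I$. If $k\ge t$, then all other classes are singletons. In both cases the coloring is tight.

(B) Let $f$ vanish on the tight colorings. We may replace $f$ by any equivalent function, since we use only that $f$ is constant on the tight $k$-colorings for each $k$.

*Colorings with $n$ colors.* The tight ones are those that give color $q$ to a vertex of $U$. By Proposition 1, we may assume (1).

*Colorings with $n-1$ colors.* We claim that $s_j=s_q$ for $t\le j<n$. This is vacuous if $a=1$, so let $a\ge2$. Consider two tight $(n-1)$-colorings. In the first, $C_j=P$ and $C_q$ is one vertex of $I$. In the second, $C_q$ consists of two vertices of $I$. The values of $f$ on them are

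$$
s_1+\dots+s_{n-1}+g(n-1)
$$

plus $s_j$ and $s_q$, respectively. This proves the claim. By adding a constant to column $n$, we also arrange that $s_n=s_q$.

*Colorings with $n-a$ colors.* For $j\in L$, take $C_q=I$ and $C_j=P$. For $v\notin U$, take as $C_q$ the set given by (i), which consists of $v$ and $a$ vertices of $U$. In either case, making all other classes singletons gives a tight $(n-a)$-coloring. The values of $f$ on these colorings are

$$
a s_q+\sum_{i\in L}s_i+g(n-a)
$$

plus $s_j$ and $\lambda_{vq}$, respectively. Hence all $s_j$ with $j\in L$ and all $\lambda_{vq}$ with $v\notin U$ have a common value $\gamma$.

We have shown that $\lambda_{vj}=s_q$ if $x_{vj}$ occurs in $\ell$, and $\lambda_{vj}=\gamma$ otherwise. Therefore

$$
f\equiv s_q\ell+\gamma(n-\ell)\equiv(\gamma-s_q)\sigma,
$$

and Proposition 3 applies. □

Formula (3) also yields the converse. Regarding (i), it was observed in [3, Section 2.1] that when this condition fails, (2) is dominated by the inequality of a larger set.

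**Proposition 5.** *Let $\emptyset\ne U\subseteq V$, $a=\alpha(G[U])<\alpha(G)$ and $1\le q\le n-a$. If (2) defines a facet of $\mathscr{CP}$, then* (i), (ii) *and* (iii) *hold.*

**Proof.** For $z\notin U$, let $c_z$ be an $n$-coloring with $c_z(z)=q$. It is not tight, so together with the facet it spans the affine hull of $\mathscr{CP}$. Thus an equation satisfied by $c_z$ and by all tight colorings holds on $\mathscr{CP}$. We contradict this whenever a condition fails.

Suppose (i) fails at $v$. By (3), all tight colorings satisfy $x_{vq}=0$. Since $\alpha(G[U\cup\{v\}])=a<\alpha(G)$, there is a vertex $z\notin U\cup\{v\}$. The equation holds at $c_z$ but not at $c_v$.

Suppose (ii) fails. Choose $j\in L$, which is possible because $|L|=n-a-1\ge n-\alpha(G)\ge1$. The graph has a clique of size $n-a$, so every coloring has at least $n-a$ colors. In a tight $(n-a)$-coloring, $C_q$ contains a maximum independent set of $G[U]$, so $C_j$ lies in a clique and is a singleton. By (3), $C_j$ is also a singleton in tight colorings with more colors. Hence $\sum_vx_{vj}=1$ holds at all tight colorings, and it holds at each $c_z$. It fails at an $(n-1)$-coloring that repeats color $j$.

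Suppose (iii) fails. Then $w_{\chi+1}=1$ holds at all tight colorings and at each $c_z$, but not at a $\chi$-coloring. □

The case that matters most in the computations of [5] follows at once.

**Proposition 6.** *If $K$ is a maximal clique and $1\le q\le n-1$, then the* Clique *inequality $\sum_{v\in K}x_{vq}\le w_q$ defines a facet of $\mathscr{CP}$.*

**Proof.** Take $U=K$, so that $a=1<\alpha(G)$ and $t=n$. Since $\sum_vx_{vn}=w_n$ on $\mathscr{CP}$, inequality (2) reduces to the stated one. Maximality gives (i). Condition (ii) holds because no set $V\setminus\{u\}$ is a clique. For (iii), take any $\chi$-coloring and, if $q\le\chi$, permute its colors so that $C_q$ meets $K$. □

### 3.3. Vertex inequalities

The same argument, with rows and columns interchanged, gives [5, Proposition 10].

**Proposition 7.** *If $u\in V$ and $\chi+1\le p\le n-2$, then the* Block Color *inequality $\sum_{j=p}^n x_{uj}\le w_p$ defines a facet of $\mathscr{CP}$.*

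**Proof.** The slack $\sigma$ of a $k$-coloring $c$ is $1$ if $c(u)<p\le k$, and $0$ otherwise. So the inequality is valid and some coloring is not tight. Colorings with $c(u)=k$ give (A). For (B), let $f$ vanish on the tight colorings.

The tight $n$-colorings are those with $c(u)\ge p$. Applied to the transpose of $\lambda$, Proposition 1 gives numbers $r_v,s_j$ with $\lambda_{vj}=r_v+s_j$ whenever $v\ne u$ or $j\ge p$. By adding constants to the rows, we may assume that all $r_v$ are zero.

For each $j<n$, there is a tight $(n-1)$-coloring that gives color $j$ to two nonadjacent vertices of $V\setminus\{u\}$, and gives $u$ a color in $\{n-2,n-1\}\setminus\{j\}$. Comparing these colorings shows that $s_1,\dots,s_{n-1}$ have a common value $s$. We shift column $n$ so that $s_n=s$ as well.

Finally, all $(p-1)$-colorings are tight, and in them $u$ can receive any color $j<p$. Hence the $\lambda_{uj}$ with $j<p$ have a common value $\gamma$. It follows that $f\equiv(s-\gamma)\sum_{j\ge p}x_{uj}\equiv(\gamma-s)\sigma$. □

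## 4. Conclusions

For graphs without isolated or universal vertices, and for $0<\alpha(G[U])<\alpha(G)$, the three conditions of Méndez-Díaz and Zabala characterize when the Independent Set inequality defines a facet. Up to equivalence, the equations of the face are determined by colorings with $n$, $n-1$ and $n-a$ colors. For every other number of colors, one tight coloring is enough. A natural next step is to try the same method on the Multicolor inequalities of [5], whose facet proofs are not given there.
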